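\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ri}{\mathsf{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{Perturbed Gradient Descent Reaches Robust Full Rank and Near-Optimal Loss in Training Time Logarithmic in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sankar, Srinivasan and Balasubramanian argued that gradient noise keeps the rank of the product of the weight matrices of a two-layer linear network from decreasing, and that this leads training to a global minimum. We prove quantitative forms of both statements at every depth $H$ and from every initial point, with constant noise and no regularizer. Let $r$ be the rank of the inputs, $d_y$ the output dimension, $k=\min\{r,d_y\}$, and $\tau$ the temperature of the noise. If the hidden widths are at least $2k$, the $k$-th singular value of the product at a random iterate is with high probability at least of order $\sqrt\tau$, uniformly in $H$. If they are at least $r+d_y$, the excess loss is $O(\tau r d_y)$. The required training time, meaning the sum of the step sizes, is $O(\log H)$ from every point whose layers have norm at most one. Without noise it can be exponential in $H$. For inputs of full row rank and fixed $d_y\le r$, width $2d_y-1$ already gives near-optimal loss in training time polynomial in $H$. Our step size is exponentially small in $H$, so the number of iterations is polynomial only at fixed depth.
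\end{abstract}

\section{Introduction}

Linear networks are the simplest models in which depth makes training non-convex, and their error landscape is now well understood. Every local minimum is global \cite{Kaw}. Under conditions on the widths and the data, a critical point is a global minimum exactly when the product of the weight matrices has full rank \cite{Yun}. From three layers on there are saddles without negative curvature \cite{Kaw,Ach}, to which the guarantees of Jin \textit{et al.}\ \cite{Jin} for escaping saddles do not apply. Sankar \textit{et al.}\ \cite{SSB} proposed to understand noise through the rank of the product. Their main theorem says that this rank does not decrease along perturbed gradient descent on a two-layer network. From it they infer convergence to a global minimum. They give no bound on the singular values or on the training time.

Later work has concentrated on the trajectories themselves. Gradient flow and gradient descent converge to critical points at every depth, and almost surely to global minima at depth two \cite{Bah,NRT}. Stochastic gradient descent with a regularizer approaches the critical set \cite{NBRT}. Rates of global convergence are known for suitable initial points: nearly balanced ones of small loss \cite{Aro}, Gaussian ones when the width grows with the depth \cite{DuHu}, and orthogonal ones when the width is large in terms of the data \cite{HXP}. In the other direction, Shamir \cite{Sha} proved that gradient descent on scalar networks needs exponentially many steps in the depth, and named noise as a possible remedy. General guarantees for Langevin dynamics require a confining potential and can be exponential in the number of parameters and the inverse temperature \cite{RRT}. The closest recent result is by Tsipory \textit{et al.}\ \cite{Tsi}, who avoid this cost for nonlinear networks in continuous time. They assume weight decay, Gaussian initialization, constant depth, and a width that grows with the inverse temperature.

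We show that noise alone reduces the dependence of the training time on depth from exponential to logarithmic. The width we need is independent of the depth, the temperature and the conditioning of the data. We know of no earlier bound on the training time, even one polynomial in the depth, that holds from all initial points with layers of norm at most one.

Sec~\ref{sec2} fixes notation and lists the contributions. Sec~\ref{sec3} contains the main results on rank and optimality, and Sec~\ref{sec4} treats narrower networks. Sec~\ref{sec5} covers the last iterate and a lower bound, and Sec~\ref{sec6} concludes. Complete proofs are in the Appendix.

\section{Preliminaries and Contributions}\label{sec2}

\paragraph{Preliminaries:}
The network has $H\ge2$ layers $W_j\in\R^{d_j\times d_{j-1}}$, with $d_0=d_x$ and $d_H=d_y$. We collect them in $\theta\in\R^N$ and put $d=\max_j d_j$, so that $N\le Hd^2$. The product matrix is $\fR=W_H\cdots W_1$. For data $X\in\R^{d_x\times m}$, $X\neq0$, and $Y\in\R^{d_y\times m}$, the loss is $\cL=\frac12|\fR X-Y|^2$. Here $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the operator norm and $s_q(\cdot)$ for the $q$-th largest singular value. Singular vectors are always chosen measurably. The letters $C,c$ denote positive absolute constants.

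Let $r=\rank X$ and $k=\min\{r,d_y\}$. With $X^+$ the pseudoinverse, put
\[
\bar Y=YX^+X,\qquad Z=\fR X,\qquad R=Z-\bar Y,\qquad F=\tfrac12|R|^2 .
\]
Then $\cL-F$ is constant, and $F=\cL-\min\cL$ when all hidden widths are at least $k$. Let $A_j=W_H\cdots W_{j+1}$ and $B_j=W_j\cdots W_1X$, with $A_H=I$ and $B_0=X$. Adding $sE$ to $W_j$ adds $sA_jEB_{j-1}$ to $Z$. Hence
\begin{equation}\label{eq:der}
\partial_EF=\langle R,A_jEB_{j-1}\rangle,\qquad \partial_E^2F=|A_jEB_{j-1}|^2 .
\end{equation}
The initial point $\theta^0$ is arbitrary. We put $F_0=F(\theta^0)$ and let $\Gamma\ge1$ be an upper bound for $|X|$, $|Y|$ and all the norms $\|W_j^0\cdots W_i^0\|$, $i\le j$.

\paragraph{Contributions:}
We prove that (i) perturbed gradient descent gives the product rank at least $k$ with a margin of order $\sqrt\tau$, independent of depth, in training time logarithmic in depth; (ii) in such a time it also brings the loss to the noise floor of ordinary least squares; (iii) width $2d_y-1$ suffices for near-optimal loss in training time polynomial in depth; (iv) the order of the margin is optimal, and for deep networks the dependence of the training time on depth and temperature in (i) and (ii) is optimal up to logarithmic factors.

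\section{Noise in Batch Gradient Descent}\label{sec3}

We study the algorithm of \cite{SSB} without modification.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Algorithm 1} (Perturbed Gradient Descent). For $i=0,\dots,K-1$, set
\[
\theta^{i+1}=\theta^i-\eta\big(\nabla\cL(\theta^i)+\epsilon^i\big),\qquad \epsilon^i\sim\mathcal N(0,\sigma^2I_N)\ \text{independent}.
\]}}
\end{center}

Its \emph{temperature} is $\tau=\eta\sigma^2/2$ and its \emph{training time} is $T=K\eta$. Let $\ri$ be uniform on $\{0,\dots,K-1\}$ and independent of the noise.

The exact rank is easy to determine at every depth. For $i\ge1$ the iterate $\theta^i$ has a density, and some minor of $\fR$ of size $\min_jd_j$ is a nonzero polynomial. So $\rank\fR^i=\min_j d_j$ almost surely, which contains \cite[Thm 1]{SSB}. This says little about training: one step from the origin gives a full-rank product whose entries scale as $(\eta\sigma)^H$. The question is how far the product gets from lower rank, and how soon.

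Except in Proposition~\ref{prop}, we assume $0<\tau\le1$, $0<\delta\le\frac12$, $T\ge1$ and
\begin{equation}\label{eq:step}
\eta\le\Pi^{-C_0H},\qquad\text{where }\ \Pi=\frac{Hd\,\Gamma\,T}{\tau\delta}
\end{equation}
and $C_0$ is a large absolute constant. For $1\le q\le r$ we consider the condition
\begin{equation}\label{eq:time}
T\ \ge\ \frac C\delta\left(\frac{q^4}{\delta^2\tau}+\frac1{s_q(X)^2}\right)\left(\frac{1+F_0}{H\tau}+d^2\log\Pi\right).
\end{equation}

\begin{theorem}\label{th:rank}
Let all hidden widths be at least $2k$, and let \eqref{eq:time} hold with $q=k$. Then, with probability at least $1-\delta$,
\[
\|X\|\,s_k(\fR^{\ri})\ \ge\ s_k(\fR^{\ri}X)\ \ge\ \frac{c\,\delta\sqrt\tau}{k^3}.
\]
\end{theorem}

If $XX^T$ is invertible, as in \cite{SSB}, then $k=\min\{d_x,d_y\}$ is full rank. Nothing is assumed about $Y$, so the margin holds even when the loss pulls the product toward lower rank. The three linear architectures tested in \cite{SSB} satisfy the width condition.

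Fix $d,\tau,\delta$ and the data. If $F_0$ is bounded and $\Gamma$ is polynomial in $H$, then \eqref{eq:time} holds with $T=O(\log H)$. This covers every initial point with $\max_j\|W^0_j\|\le1$, including the degenerate saddle at the origin. With high probability it also covers independent $\mathcal N(0,1/d_{j-1})$ entries, by Markov's inequality and $\E|W_j^0\cdots W_i^0|^2=d_j$. By \eqref{eq:step}, the number of iterations can be taken to be $\Pi^{O(H)}$.

\paragraph{Proof Sketch:}
Without a regularizer there need not be a stationary probability law, so we do not use mixing. Lemmas~\ref{l1} and~\ref{l2} show that at most times the law of the weights varies slowly relative to $e^{-F/\tau}$. Each of the first $H-1$ layers has directions that leave the loss unchanged, and along them the weights must then be widely spread (Lemma~\ref{l3}). This makes the hidden features grow geometrically with depth (Lemma~\ref{l4}). Only the geometric mean of the gains of the layers matters, so there is no union bound over the depth. The last layer then moves $Z$ quickly in every relevant direction, which gives the margin. If $r<d_y$, the argument runs from the output to the input.

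\medskip
We first pass to a diffusion. With $C_1$ a large absolute constant, put
\[
G=30H\Gamma^5,\qquad t_0=\frac{\delta^2\tau}{NG^2},\qquad M=\frac{1+F_0}\tau+C_1N\log\Pi,\qquad \rho=1+8M\sqrt{\tau T}.
\]
Let $\B_0$ and $\B$ be the open balls about $\theta^0$ of radii $1/G$ and $\rho$. For a standard Brownian motion $\beta$, let
\[
d\Theta_t=-\mathbf 1_{\{t\ge t_0\}}\nabla F(\Theta_t)\,dt+\sqrt{2\tau}\,d\beta_t,\qquad\Theta_0=\theta^0 .
\]
We stop it at the first time $\zeta$ at which it either leaves $\B_0$ during $[0,t_0]$ or leaves $\B$. Let $p_t$ be the Lebesgue density of $\Theta_t$ on the event $\{t<\zeta\}$. Its density with respect to $d\mu=e^{-F/\tau}d\theta$ on $\B$ is $h_t=e^{F/\tau}p_t$. Let $\mathsf t$ be uniform on $[0,T)$ and independent of the paths, and take $\ri=\lfloor\mathsf t/\eta\rfloor$.

\begin{lemma}\label{l1}
We have $\vol(\B)\le e^M$, $h_t\le e^M$ for $t\ge t_0$, and $\Prob(\zeta\le T)\le2\delta$. Algorithm 1 can be coupled with $\Theta$ so that, with probability at least $1-5\delta$,
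\[
t_0<\mathsf t<\zeta\qquad\text{and}\qquad|Z(\theta^{\ri})-Z(\Theta_{\mathsf t})|\le\Pi^{-3}.
\]
\end{lemma}

The proof uses an exponential weight in the manner of Agmon \cite{Agm} and the Girsanov comparison of \cite{Dal,RRT}.

We say that a measure $\nu$ has \emph{energy at most} $\cE$ if $\nu=f^2\mu$ with $f\in C_c^\infty(\B)$, $\nu(\B)\le1$ and $\int|\nabla f|^2d\mu\le\cE$. We then write $\cE_j=\int|\nabla_{W_j}f|^2d\mu$, so that $\sum_j\cE_j\le\cE$. The next lemma adapts the time-averaged Fisher information bound of Balasubramanian \textit{et al.}\ \cite{BCE}, restricting it to a chosen set of values of the density.

\begin{lemma}\label{l2}
Let $\mathcal I\subset\R$ be a union of $n$ intervals of length at most $\ell$, where $\ell\ge1$. For every Borel set $\mathcal S$,
\[
\Prob\big(t_0<\mathsf t<\zeta,\ \log h_{\mathsf t}(\Theta_{\mathsf t})\in\mathcal I,\ \Theta_{\mathsf t}\in\mathcal S\big)\le\delta+\sup\nu(\mathcal S),
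\]
where the supremum is over $\nu$ of energy at most $12n\ell/(\delta\tau T)$. Also
$\Prob(t_0<\mathsf t<\zeta,\ \Theta_{\mathsf t}\in\mathcal S)\le2\delta+\sup\nu(\mathcal S)$,
where now the energy is at most $\cE_*=36M/(\delta\tau T)$.
\end{lemma}

It remains to study measures of small energy. Let $\Omega\subset\R^N$ be a Borel set whose definition does not involve $W_j$. A \emph{direction in layer $j$ on $\Omega$} is a measurable map $E:\Omega\to\R^{d_j\times d_{j-1}}\setminus\{0\}$ that does not depend on $W_j$. We write $\theta+sE$ for the result of adding $sE$ to $W_j$.

\begin{lemma}\label{l3}
Let $\nu$ have energy at most $\cE$. Let $E_1,\dots,E_n$ be pairwise orthogonal directions in layer $j$ on $\Omega$, with $|E_a|\le\alpha$ and $|A_jE_aB_{j-1}|\le\kappa$. Put $D=\alpha^2\cE_j+n\kappa^2/(2\tau)$.
\begin{enumerate}
\item[(a)] $\int_\Omega\sum_a(\partial_{E_a}F)^2d\nu\le4\tau^2D$.
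\item[(b)] If $\mathcal S\subset\Omega$ is Borel and each set $\{s:\theta+sE_1\in\mathcal S\}$ has measure at most $\ell$, then $\nu(\mathcal S)\le\ell\sqrt D$.
\item[(c)] Let $n=q^2$, index the directions by pairs, and let a measurable $q\times q$ matrix function $Q$ satisfy $Q(\theta+sE_{ab})=Q(\theta)+se_ae_b^T$. Then $\nu(\Omega\cap\{s_q(Q)\le\varepsilon\})\le2q^2\varepsilon\sqrt D$ for all $\varepsilon>0$.
\end{enumerate}
\end{lemma}

Part (c) is in the spirit of smoothed analysis \cite{SST}, with the energy bound in place of independent Gaussian entries. Applied to directions with $\kappa=0$, it gives the central estimate.

\begin{lemma}\label{l4}
Let $\nu$ have energy at most $\cE$. If $q\le r$ and all hidden widths are at least $q+d_y$, then
\[
\nu\big(s_q(B_{H-1})<2^{H-1}s_q(X)\big)\le16q^2\sqrt{\cE/H}.
\]
If $q\le d_y$ and all hidden widths are at least $q+r$, the same bound holds for $\nu(s_q(A_1)<2^{H-1})$.
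\end{lemma}

We now turn to global optimality. Iterates with constant noise cannot converge, so the conclusion of \cite[Thm 3]{SSB} can hold only up to a noise floor. Lemma~\ref{l4} with $q=r$ gives such a statement.

\begin{theorem}\label{th:loss}
Let all hidden widths be at least $r+d_y$, and let \eqref{eq:time} hold with $q=r$. Then, with probability at least $1-\delta$,
\[
\cL(\theta^{\ri})-\min\cL\ \le\ \frac{C\,\tau\,r\,d_y}{\delta}.
\]
\end{theorem}

For comparison, the Langevin diffusion for one-layer least squares has mean excess loss $\tau rd_y/2$ in the long run. Depth therefore does not raise the order of the floor. For $Y=0$, Theorem~\ref{th:loss} gives $|\fR^{\ri}X|=O(\sqrt\tau)$, so the order $\sqrt\tau$ in Theorem~\ref{th:rank} cannot be improved.

\section{Noise in Narrow Architectures}\label{sec4}

The width in Theorem~\ref{th:loss} exceeds the rank of the inputs. This can be avoided at the price of a training time that is polynomial in $H$ and exponential in $d_y$. Put
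\[
\Lambda_0=\frac{Hd\,\Gamma\log(e/\tau)}{\delta\min\{1,s_r(X)\}} .
\]

\begin{theorem}\label{th:narrow}
Let $XX^T$ be invertible, let $d_y\le d_x$, and let all hidden widths be at least $2d_y-1$. If $T=\tau^{-2}$, then with probability at least $1-\delta$,
\[
\cL(\theta^{\ri})-\min\cL\ \le\ 2^{d_y}\Lambda_0^{C}\sqrt\tau .
\]
\end{theorem}

Thus excess loss $\varepsilon$ is reached in training time $16^{d_y}\operatorname{poly}(H,d,\Gamma,1/s_r(X),1/\delta,1/\varepsilon)$. For one output there is no restriction on the widths. In particular the theorem covers the scalar networks of \cite{Sha} with the squared loss.

\paragraph{Proof Sketch:}
The bound $\cE_*$ is too weak here, so we use Lemma~\ref{l2} twice. The first use shows that the loss is usually close to one of $2^{d_y}$ critical values. The density then takes its values in a small set, and the second use gives a much smaller energy. At that energy the first layer is spread widely enough to expose any large residual to a later layer, where Lemma~\ref{l3}(a) rules it out.

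\section{Extensions}\label{sec5}

\paragraph{The Last Iterate:}
The random index can be removed. For the initial points discussed after Theorem~\ref{th:rank}, the training time then becomes $O(H\log^2H)$.

\begin{theorem}\label{th:last}
If the right side of \eqref{eq:time} is multiplied by $M$, then Theorems~\ref{th:rank} and~\ref{th:loss} hold with $\theta^K$ in place of $\theta^{\ri}$.
\end{theorem}

\paragraph{The Need for Noise:}
The following bound uses the flatness of the loss near the origin, as in \cite{Sha}. It holds for all widths, all $\eta>0$ and all $\tau\ge0$.

\begin{proposition}\label{prop}
Let $\max_j\|W_j^0\|\le\frac14$ and $0<\delta<1$. If $T\le2^{H-5}/\Gamma^2$ and $\tau T\le1/(256d^2\log(2N/\delta))$, then with probability at least $1-\delta$ we have $\|\fR^i\|\le2^{-H}$ for all $i\le K$.
\end{proposition}

Without noise, the training time is therefore exponential in $H$ on an open set of initial points. With noise and $H\ge1/\tau$, and with the other parameters fixed, the lower bound has order $1/(\tau\log H)$ and the upper bound \eqref{eq:time} has order $(\log H)/\tau$. The kind of noise also matters. Mini-batch sampling, input or output noise and dropout, all considered in \cite{SSB}, leave the origin fixed, so Theorem~\ref{th:rank} fails for them.

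\section{Conclusions}\label{sec6}

Additive gradient noise gives the product of the weight matrices a rank margin that does not depend on depth. It also brings the loss to the noise floor, in a training time logarithmic in depth. Two questions remain open. First, our width conditions exceed the minimal width $k$, except in Theorem~\ref{th:narrow} with one output. Second, the growth in Lemma~\ref{l4} makes the loss sharp, which is why \eqref{eq:step} asks for an exponentially small step. We have not proved an iteration count polynomial in the depth, such as \cite{Aro,DuHu,HXP} obtain from their special initial points.

\appendix
\section{Appendix}

It suffices to prove each theorem with failure probability $C\delta$, since we may then rescale $\delta$ and enlarge the constants. Note that $\Pi\ge4$, $F_0\le2\Gamma^4$, $M\ge1$ and $e^{-M}\le\delta$. The quantities $M$, $\rho$, $|\theta^0|$ and $1/t_0$ are all at most $\Pi^C$.

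\paragraph{Proof of Lemma~\ref{l1}:}
\emph{Density and volume.} On $\B_0$ each layer is within $1/(H\Gamma)$ of its initial value. Expanding a product of consecutive layers about its initial value bounds its norm by
$\sum_s\binom Hs(H\Gamma)^{-s}\Gamma^{s+1}\le e\Gamma$.
Since $\nabla_{W_j}F=A_j^TRB_{j-1}^T$, we get $|\nabla F|\le G$ and $F\le F_0+1$ on $\B_0$. Doob's inequality gives $\Prob(\zeta\le t_0)\le2\tau Nt_0G^2\le\delta$.

The density $p_{t_0}$ vanishes outside $\B_0$ and is at most $(4\pi\tau t_0)^{-N/2}$. Hence $h_{t_0}\le e^M$ if $C_1$ is large. For $t>t_0$, the function $h_t$ is smooth on $\overline\B$, vanishes on $\partial\B$, and solves
\[
\partial_th=\mathcal Ah,\qquad\mathcal A=\tau\Delta-\nabla F\cdot\nabla .
\]
The maximum principle gives $h_t\le e^M$. Using $\log M\le M/(4N)+\log(4N)$, we also have
\[
\log\vol(\B)\le N\log(18M\sqrt T)\le M/4+N\log(72N\sqrt T)\le M .
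\]
Since $F\ge0$, it follows that $\mu(\B)\le e^M$.

\emph{Exit from $\B$.} For smooth $\psi$ and Lipschitz $\varphi$ vanishing on $\partial\B$,
\begin{equation}\label{eq:parts}
\int\varphi\,\mathcal A\psi\,d\mu=-\tau\int\nabla\varphi\cdot\nabla\psi\,d\mu .
\end{equation}
Let $\zeta'$ be the exit time from $\B$ of the diffusion generated by $\mathcal A$, and put $g(x)=\E_xe^{-\zeta'/T}$. Then $g$ is smooth on $\overline\B$, $0\le g\le1$ and $\mathcal Ag=g/T$. Define
\[
w(x)=\exp\Big(\frac{\rho-|x-\theta^0|}{2\sqrt{\tau T}}\Big)-1,\qquad\text{so that}\quad\tau T|\nabla w|^2=\frac{(w+1)^2}4\le\frac{w^2+1}2 .
\]
Taking $\varphi=gw^2$ and $\psi=g$ in \eqref{eq:parts} gives
\[
\int g^2w^2d\mu=\tau T\int\big(g^2|\nabla w|^2-|\nabla(gw)|^2\big)d\mu\le\frac12\int g^2(w^2+1)\,d\mu .
\]
So $\int g^2w^2d\mu\le e^M$. On $\B_0$ we have $w\ge e^{4M}-1\ge e^{3M}$. The Markov property and Cauchy--Schwarz now give
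\[
\Prob(t_0<\zeta\le T)\le e\int g\,h_{t_0}d\mu\le e\Big(\int g^2h_{t_0}d\mu\Big)^{1/2}\le e^{1-2M}\le\delta .
\]

\emph{Coupling.} Put $\underline t=\eta\lfloor t/\eta\rfloor$. The iterates are the values at multiples of $\eta$ of the process
$d\hat\Theta_t=-\nabla F(\hat\Theta_{\underline t})dt+\sqrt{2\tau}\,d\beta_t$, $\hat\Theta_0=\theta^0$.
On $\B$, the first and second derivatives of $F$ and $Z$ are bounded by some $S$ with $1\le S\le\Pi^{CH}$. Therefore
\[
\E\big[|\Theta_t-\Theta_{\underline t}|^2;\,t<\zeta\big]\le2\eta^2S^2+4\tau N\eta\le6NS^2\eta .
\]
Stop both processes by the rule defining $\zeta\wedge T$. Both drifts are then bounded. By Girsanov's theorem, the relative entropy of the law of the stopped $\Theta$ with respect to that of the stopped $\hat\Theta$ is at most
\[
\frac{t_0G^2+6NS^4T\eta}{4\tau}\le\delta^2,
\]
where we used \eqref{eq:step}. Pinsker's inequality gives, for the stopped paths,
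\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(\Theta,\hat\Theta)\le\delta .
\end{equation}
Couple them so that they agree with probability at least $1-\delta$. By Markov's inequality, the event that $\mathsf t<\zeta$ and $|Z(\Theta_{\mathsf t})-Z(\Theta_{\underline{\mathsf t}})|>\Pi^{-3}$ has probability at most $6NS^4\eta\Pi^6\le\delta$. Finally $\Prob(\mathsf t\le t_0)\le\delta$. Together with $\Prob(\zeta\le T)\le2\delta$, these failure probabilities sum to $5\delta$. \qed

\paragraph{Proof of Lemma~\ref{l2}:}
Let $\mathcal J$ be the closed $2$-neighborhood of $\mathcal I$. Its measure is $|\mathcal J|\le5n\ell$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $\mathcal I$, is supported in $\mathcal J$, and has $|\chi'|\le1$. For $t>t_0$ put $f_t=\chi(\log h_t)\sqrt{h_t}$. This function is in $C_c^\infty(\B)$, because $h_t$ vanishes on $\partial\B$. The measure $f_t^2\mu$ has mass at most one and agrees with $p_t\,d\theta$ on $\{\log h_t\in\mathcal I\}$.

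Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(h)=\mathbf 1_{\mathcal J}(\log h)/h$. Then $\Phi'$ is Lipschitz and $0\le\Phi'\le|\mathcal J|$, so $0\le\int\Phi(h_t)d\mu\le|\mathcal J|$. Since $\nabla f_t=(\chi'+\chi/2)\nabla h_t/\sqrt{h_t}$, equation \eqref{eq:parts} gives
\begin{equation}\label{eq:diss}
\int|\nabla f_t|^2d\mu\le\frac94\int\Phi''(h_t)|\nabla h_t|^2d\mu=-\frac9{4\tau}\int\Phi'(h_t)\,\partial_th_t\,d\mu .
\end{equation}
The integral of the right side over $t\in(t_0,T)$ is at most $9|\mathcal J|/(4\tau)\le12n\ell/\tau$. So the times at which the energy exceeds $12n\ell/(\delta\tau T)$ have measure at most $\delta T$. This proves the first claim.

For the second, take $\mathcal I=[-2M,M]$. We have $h_t\le e^M$, and the set $\{h_t<e^{-2M}\}$ has $p_t$-mass at most $e^{-2M}\mu(\B)\le\delta$. \qed

\paragraph{Proof of Lemma~\ref{l3}:}
Fix the other layers. On a line $s\mapsto\theta+sE_a$, put $V=F/\tau$ and $\psi=fe^{-V/2}$. Then $f'e^{-V/2}=\psi'+V'\psi/2$. Squaring and integrating by parts gives the classical ground state identity
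\[
\int\psi'^2ds+\frac14\int V'^2\psi^2ds=\int f'^2e^{-V}ds+\frac12\int V''\psi^2ds .
\]
Integrate it over the parallel lines and over the other layers. The right side becomes
\[
D_a=\int_\Omega(\partial_{E_a}f)^2d\mu+\frac1{2\tau}\int_\Omega\partial_{E_a}^2F\,d\nu .
\]
Bessel's inequality and \eqref{eq:der} give $\sum_aD_a\le D$. Keeping only the second term on the left proves (a).

On each line, $\sup\psi^2\le\int|\psi\psi'|\le\|\psi\|_2\|\psi'\|_2$. Suppose that $\mathcal S\subset\Omega$ meets each line in direction $E_a$ in a parameter set of measure at most $\ell$. Cauchy--Schwarz over the lines and $\nu(\B)\le1$ then give $\nu(\mathcal S)\le\ell\sqrt{D_a}$. This proves (b).

For (c), the set $\{\det Q=0\}$ is null by Fubini's theorem. If $Q$ is invertible and $s_q(Q)\le\varepsilon$, some entry of $Q^{-1}$ has absolute value at least $1/(q\varepsilon)$. Hence, for some $(a,b)$, the cofactor $\mathrm{cof}_{ab}$ is nonzero and $|\det Q|\le q\varepsilon|\mathrm{cof}_{ab}|$. Along $E_{ab}$ this cofactor is constant and is the slope of $\det Q$. So the condition holds on a parameter set of measure at most $2q\varepsilon$. The total mass is at most $2q\varepsilon\sum_{a,b}\sqrt{D_{ab}}\le2q^2\varepsilon\sqrt D$. \qed

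\paragraph{Proof of Lemma~\ref{l4}:}
Let $1\le j\le H-1$. The kernel of $A_j$ has dimension at least $d_j-d_y\ge q$. Let $U_j$ have $q$ orthonormal columns in this kernel, and let the columns of $V_j$ be the top $q$ left singular vectors of $B_{j-1}$. Neither matrix depends on $W_j$. Put $g_j=s_q(U_j^TW_jV_j)$.

If $V'$ holds the top $q$ right singular vectors of $B_{j-1}$ and $\Sigma$ is the diagonal matrix of the corresponding singular values, then $U_j^TB_jV'=U_j^TW_jV_j\Sigma$. Hence
\[
s_q(B_j)\ge g_j\,s_q(B_{j-1}).
\]
Apply Lemma~\ref{l3}(c) to $E_{ab}=U_je_ae_b^TV_j^T$, with $\alpha=1$ and $\kappa=0$. It gives $\nu(g_j\le\varepsilon)\le2q^2\varepsilon\sqrt{\cE_j}$, and therefore
\[
\int\log^+\frac{2e}{g_j}\,d\nu=\int_0^\infty\nu\big(g_j<2e^{1-s}\big)\,ds\le4eq^2\sqrt{\cE_j}.
\]
If $s_q(B_{H-1})<2^{H-1}s_q(X)$, then $\prod_jg_j<2^{H-1}$, so $\sum_j\log^+(2e/g_j)\ge H-1$. By Markov's inequality and Cauchy--Schwarz, this set has mass at most
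\[
\frac{4eq^2}{H-1}\sum_{j=1}^{H-1}\sqrt{\cE_j}\le4eq^2\sqrt{\frac{\cE}{H-1}}\le16q^2\sqrt{\frac\cE H}.
\]

For the second claim, let $2\le j\le H$. Take for $U_j$ the top $q$ right singular vectors of $A_j$. Take for $V_j$ any $q$ orthonormal vectors orthogonal to the columns of $B_{j-1}$, which exist because $d_{j-1}-r\ge q$. Again $\kappa=0$, and now $s_q(A_{j-1})\ge g_js_q(A_j)$. Since $s_q(A_H)=1$, the same calculation applies. \qed

\paragraph{Proof of Theorems~\ref{th:rank} and~\ref{th:loss}:}
Let $q=k$ for Theorem~\ref{th:rank} and $q=r$ for Theorem~\ref{th:loss}. Since $N\le Hd^2$, condition \eqref{eq:time} implies that $\cE=\cE_*$ satisfies
\begin{equation}\label{eq:small}
\frac{\cE}H\le\min\Big\{\frac{\delta^2}{q^4},\ \frac{s_q(X)^2}\tau\Big\}.
\end{equation}
Let $\nu$ have energy at most $\cE$.

First suppose that the hidden widths are at least $q+d_y$. This holds in Theorem~\ref{th:loss}, and in Theorem~\ref{th:rank} when $k=d_y$. By Lemma~\ref{l4}, the complement of $\Omega=\{s_q(B_{H-1})\ge2^{H-1}s_q(X)\}$ has mass at most $16\delta$. The set $\Omega$ does not involve $W_H$. On it, take a singular value decomposition $B_{H-1}=\sum_b\lambda_bu_bv_b^T$ and the directions
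\[
E_{ab}=e_au_b^T/\lambda_b\qquad(a\le d_y,\ b\le q)
\]
in layer $H$. They are orthogonal and satisfy $E_{ab}B_{H-1}=e_av_b^T$. So Lemma~\ref{l3} applies with $\alpha=2^{1-H}/s_q(X)$ and $\kappa=1$. By \eqref{eq:small} and $4^{H-1}\ge H$,
\[
D\le\frac1\tau+\frac{qd_y}{2\tau}\le\frac{2qd_y}\tau .
\]

If $q=r$, then $v_1,\dots,v_r$ span the row space of $X$, which contains the rows of $R$. Hence $\sum_{a,b}(\partial_{E_{ab}}F)^2=|R|^2$. Lemma~\ref{l3}(a) gives $\int_\Omega|R|^2d\nu\le8\tau rd_y$, so
\begin{equation}\label{eq:nuloss}
\nu\big(|R|^2>8\tau rd_y/\delta\big)\le17\delta .
\end{equation}
If $q=k=d_y$, apply Lemma~\ref{l3}(c) to $Q_{ab}=e_a^TZv_b$. As $s_k(Z)\ge s_k(Q)$, we get $\nu(\Omega\cap\{s_k(Z)\le\varepsilon\})\le3k^3\varepsilon/\sqrt\tau$. Thus
\begin{equation}\label{eq:nurank}
\nu\big(s_k(Z)\le2\delta\sqrt\tau/k^3\big)\le22\delta .
\end{equation}

The remaining case is Theorem~\ref{th:rank} with $k=r<d_y$. Use the second claim of Lemma~\ref{l4} and $\Omega=\{s_k(A_1)\ge2^{H-1}\}$. Take singular value decompositions $A_1=\sum_a\lambda'_ay_az_a^T$ and $X=\sum_b\lambda_bu_bv_b^T$. The directions $E_{ab}=z_au_b^T/(\lambda'_a\lambda_b)$ in layer $1$, for $a,b\le k$, have the same $\alpha$ and $\kappa$ as before. With $Q_{ab}=y_a^TZv_b$ we obtain \eqref{eq:nurank} again.

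Lemma~\ref{l2} transfers \eqref{eq:nuloss} and \eqref{eq:nurank} to $\Theta_{\mathsf t}$. Lemma~\ref{l1} transfers them to $\theta^{\ri}$, because $|R|$ and $s_k(Z)$ are $1$-Lipschitz functions of $Z$ and $\Pi^{-3}\le\delta\sqrt\tau/k^3$. \qed

\paragraph{Proof of Theorem~\ref{th:narrow}:}
Here $k=d_y$. Multiplying $X$ and $\bar Y$ on the right by an orthonormal basis of the row space of $X$ does not change $F$. So we may assume that $X$ is square and invertible. The symbol $\Lambda$ denotes a power of $\Lambda_0$ with an absolute exponent, which may grow from one occurrence to the next. A statement holds \emph{typically} if it holds at $(\mathsf t,\Theta_{\mathsf t})$, with $t_0<\mathsf t<\zeta$, outside an event of probability $C\delta$. Since $T=\tau^{-2}$, each of $\log\Pi$, $\tau M$, $\cE_*$ and $\log\vol(\B)$ is at most $\Lambda$.

\medskip\noindent\emph{Step 1: typically $|\log p_{\mathsf t}|\le\Lambda$, $F\le\Lambda$ and $|Z|\le\Lambda$.}
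The set $\{p_t\le\delta/\vol(\B)\}$ has $p_t$-mass at most $\delta$, which gives the lower bound on $\log p_{\mathsf t}$.

For the upper bound, use \eqref{eq:tv} with the auxiliary step size $\eta'=\Pi^{-C_0H}$; the process $\Theta$ does not depend on the step size. For all but a fraction $2\delta$ of the times $t$, at least $\delta\eta'$ has elapsed since the last grid point. At such times $\hat\Theta_t$ has density at most $\bar p=(4\pi\tau\delta\eta')^{-N/2}$, and $\log\bar p\le\Lambda$. For $\mathcal U=\{p_t>2\bar p\}$ we get
\[
\int_{\mathcal U}p_t\le\delta+\bar p\vol(\mathcal U)\le\delta+\frac12\int_{\mathcal U}p_t ,
\]
so $\mathcal U$ has mass at most $2\delta$. The other bounds follow from $F=\tau(\log h_t-\log p_t)$ and $h_t\le e^M$.

\medskip\noindent\emph{Step 2: typically $|\theta|\le\Lambda\tau^{-1/2}$.}
We have $\langle\theta,\nabla F\rangle=H\langle Z,R\rangle\ge\frac H2(|Z|^2-|\bar Y|^2)$, and $|Z|\le e\Gamma^2$ on $\B_0$. It\^o's formula for $|\Theta_t|^2$ therefore gives
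\[
\frac1T\,\E\int_0^{T\wedge\zeta}|Z|^2dt\le\Lambda .
\]
The same bound holds for $\|\fR\|^2$, since $X$ is invertible.

Let $x=T^{-1}\E\int_0^{T\wedge\zeta}|\Theta_t|^2dt$, which is finite, and put $\Xi_j=W_{j+1}^TW_{j+1}-W_jW_j^T$. The drift conserves $\Xi_j$, because $W_{j+1}^T\nabla_{W_{j+1}}F=(\nabla_{W_j}F)W_j^T$ (see \cite{ACH}). By It\^o's formula, the change in $\Xi_j$ up to time $t\wedge\zeta\le T$ is $2\tau(d_{j+1}-d_{j-1})(t\wedge\zeta)I$ plus a martingale of second moment at most $C\tau dTx$. By \cite[Prop.~3.2]{NRT}, every tuple of weights satisfies
\[
\max_j\|W_j\|^2\le\|\fR\|^{2/H}+(H+1)^2\max_j\|\Xi_j\| .
\]
Averaging gives $x\le\Lambda(1+\tau T+\sqrt{\tau Tx})$, so $x\le\Lambda/\tau$. Markov's inequality proves the claim.

Fix $\varrho=\Lambda\tau^{-1/2}$ and a set $\mathcal K=\{|\theta|\le\varrho,\ |Z|\le\Lambda\}$ that typically contains $\Theta_{\mathsf t}$.

\medskip\noindent\emph{Step 3: typically $|RZ^T|+|Z^TR|\le\Lambda\sqrt\tau$.}
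Let $\nu$ have energy at most $\cE_*$, and take a singular value decomposition $B_{H-1}=\sum_b\lambda_bu_bv_b^T$. Use the directions $\min\{1,\sqrt\tau/\lambda_b\}e_au_b^T$ in layer $H$, with $\alpha=1$ and $\kappa=\sqrt\tau$. Lemma~\ref{l3}(a) gives
\[
\int\sum_b\min\{\lambda_b,\sqrt\tau\}^2|Rv_b|^2d\nu\le\Lambda\tau^2 .
\]
On $\mathcal K$ we have $|Zv_b|\le\min\{\varrho\lambda_b,|Z|\}\le\Lambda\tau^{-1/2}\min\{\lambda_b,\sqrt\tau\}$. Since $RZ^T=\sum_b(Rv_b)(Zv_b)^T$, it follows that $\int_{\mathcal K}|RZ^T|^2d\nu\le\Lambda\tau$.

Next take a singular value decomposition $A_1=\sum_a\lambda'_ay_az_a^T$. Use the directions $\min\{1,\sqrt\tau/\lambda'_a\}z_ae_b^TX^{-1}$ in layer $1$, one at a time. They give $\int\sum_a\min\{\lambda_a',\sqrt\tau\}^2|R^Ty_a|^2d\nu\le\Lambda\tau^2$. On $\mathcal K$ we have $|Z^Ty_a|\le\min\{\varrho\Gamma\lambda'_a,|Z|\}$, and $Z^TR=\sum_a(Z^Ty_a)(R^Ty_a)^T$. So $\int_{\mathcal K}|Z^TR|^2d\nu\le\Lambda\tau$ as well. Markov's inequality and Lemma~\ref{l2} prove the claim.

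\medskip\noindent\emph{Step 4: a smaller energy.}
For the block matrix $J=[\,Z\ \ R\,]$ we have
\[
JJ^T=\bar Y\bar Y^T+ZR^T+RZ^T,\qquad J^TJ=\begin{pmatrix}Z^TZ&Z^TR\\R^TZ&R^TR\end{pmatrix}.
\]
These two matrices have the same nonzero eigenvalues. By Step 3 and Weyl's inequality, the ordered eigenvalues of $\operatorname{diag}(Z^TZ,R^TR)$ are typically within $\Lambda\sqrt\tau$ of $s_1(\bar Y)^2,\dots,s_k(\bar Y)^2,0,\dots,0$. So $2F=\operatorname{tr}R^TR$ is within $\Lambda\sqrt\tau$ of one of the $2^k$ subset sums of the $s_a(\bar Y)^2$.

By Step 1, $\log h_{\mathsf t}=F/\tau+\log p_{\mathsf t}$ then typically lies in a fixed union of $2^k$ intervals of length $\Lambda\tau^{-1/2}$. The first claim of Lemma~\ref{l2} applies with the energy bound
\[
\cE'=2^k\Lambda\sqrt\tau\ \ge\ \tau,
\]
which we now fix. By Lemma~\ref{l1}, it suffices to show that typically $F\le\Lambda\cE'$. If $\cE'>\delta^2/(H^2k^4)$, this follows from Step 1. So assume $\cE'\le\delta^2/(H^2k^4)$, and let $\nu$ have energy at most $\cE'$. It remains to prove
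\begin{equation}\label{eq:goal}
\nu\big(\mathcal K\cap\{F>\Lambda\cE'\}\big)\le6\delta .
\end{equation}

\medskip\noindent\emph{Step 5: finding an active layer.}
Put $P_j=W_j\cdots W_2$, with $P_1=I$, and let $\gamma=\delta\sqrt\tau/(Hk^3\varrho\Gamma)$. Then $\tau/\Lambda\le\gamma\le1$. Call a layer $j\ge2$ \emph{active} if $s_k(A_j)s_k(P_{j-1})\ge\gamma$. This condition involves neither $W_1$ nor $W_j$. In Steps 5 and 6, $P_{j-1}=\sum_b\lambda_bu_bz_b^T$ denotes a singular value decomposition.

For $2\le j\le H-1$, let $\Omega_j$ be the set on which $j$ is not active, $\lambda_k\ge1$ and $|W_1|\le\varrho$. Since $d_j\ge2k-1$, there are orthonormal $o_1,\dots,o_k\in\R^{d_j}$, determined by $A_j$, with $|A_jo_a|\le s_k(A_j)$. For $a,b\le k$ put
\[
E_{ab}=\frac{\lambda_k}{\lambda_b}\,o_au_b^T,\qquad Q_{ab}=\frac{o_a^TP_jz_b}{\lambda_k}.
\]
Lemma~\ref{l3}(c) applies in layer $j$ with $\alpha=1$ and $\kappa=\gamma\varrho\Gamma$, so $D\le\frac32\delta^2/(H^2k^4)$. It gives $\nu(\Omega_j\cap\{s_k(Q)\le1\})\le3\delta/H$. On the rest of $\Omega_j$ we have $s_k(P_j)\ge\lambda_ks_k(Q)\ge1$.

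Remove these exceptional sets, of total mass at most $3\delta$. At a remaining point of $\mathcal K$, either a layer $j\le H-1$ is active, or induction gives $s_k(P_{H-1})\ge1$. In the second case layer $H$ is active.

\medskip\noindent\emph{Step 6: the residual is small.}
On $\{s_k(A_1)\ge\tau\}$, use each direction $A_1^+e_ae_b^TX^{-1}$ in layer $1$, with $\alpha=\Lambda/\tau$ and $\kappa=1$. Lemma~\ref{l3}(a) bounds the integral of $R_{ab}^2$ over this set by $\Lambda(\cE'+\tau)$. So $F\le\Lambda\cE'$ there, outside mass $\delta$.

Now fix $j\ge2$. On $\{j\text{ active},\ |W_1|\le\varrho\}$, use each direction $E=A_j^+e_au_b^T/\lambda_b$ in layer $j$, for $a,b\le k$. Here $A_jEB_{j-1}=e_az_b^TW_1X$. We may take $\alpha=1/\gamma$ and $\kappa=\varrho\Gamma$, so $D\le\Lambda/\tau^2$. By Lemma~\ref{l3}(a) and Markov's inequality, outside mass $\delta/H$ we have on this set
\begin{equation}\label{eq:seen}
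\sum_{b\le k}|RX^TW_1^Tz_b|^2\le\Lambda_1^2,
\end{equation}
where $\Lambda_1$ is a fixed power of $\Lambda_0$.

Let $\Omega=\{j\text{ active},\ s_k(A_1)<\tau\}$, which does not involve $W_1$. There is a subspace of $\R^{d_1}$ of codimension $k-1$ on which $A_1$ has norm at most $s_k(A_1)$. It meets the span of $z_1,\dots,z_k$ nontrivially. So on $\Omega$ we can choose a unit vector $z$ in that span, not depending on $W_1$, with $|A_1z|\le\tau$. Put $\xi=X^TW_1^Tz$. Then \eqref{eq:seen} implies $|R\xi|\le\Lambda_1$.

Fix $a\le k$ and $b\le d_x$, and use the direction $E=ze_b^TX^{-1}$ in layer $1$ on $\Omega$. It has $\alpha=\Lambda$ and $\kappa=\tau$, so $D\le\Lambda\cE'$. Moving by $sE$ adds $se_b$ to $\xi$ and $s(A_1z)e_b^T$ to $R$. Thus $\phi=(R\xi)_a$ is a polynomial of degree at most two on each line, with
\[
\partial_E\phi=R_{ab}+(A_1z)_a\,\xi_b .
\]
It has at most two intervals of monotonicity. Hence $\{|\phi|\le\Lambda_1,\ |\partial_E\phi|\ge\omega\}$ meets each line in a parameter set of measure at most $4\Lambda_1/\omega$. By Lemma~\ref{l3}(b), this subset of $\Omega$ has mass at most $\delta/(Hd^2)$ for a suitable $\omega=\Lambda\sqrt{\cE'}$. At every other point of $\Omega\cap\mathcal K$ that satisfies \eqref{eq:seen},
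\[
|R_{ab}|\le\omega+\tau\varrho\Gamma\le\Lambda\sqrt{\cE'} .
\]
Summing over $a,b,j$, the sets removed in this step have mass at most $3\delta$. With Step 5 this proves \eqref{eq:goal}. \qed

\paragraph{Proof of Theorem~\ref{th:last}:}
We use Stein's theorem \cite[Ch.~III]{Ste}: for $1<p<\infty$, a symmetric sub-Markovian semigroup extends analytically to a family of contractions of $L^p$ on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$.

Apply it to the semigroup of $\mathcal A$ on $(\B,\mu)$ with zero boundary values, with $p=1+1/M$. The sector has half-angle $\pi/(M+1)$, so it contains the disc of radius $(T-t_0)/(M+1)$ about $T-t_0$. Since $h_{t_0}\le e^M$ and $\int h_{t_0}d\mu\le1$, we have $\|h_{t_0}\|_p\le e$. H\"older's inequality and Cauchy's estimate give
\[
\|\partial_th_T\|_1\le\mu(\B)^{1/(M+1)}\|\partial_th_T\|_p\le\frac{e^2(M+1)}{T-t_0}.
\]
Take $\mathcal I=[-2M,M]$ in the proof of Lemma~\ref{l2}. By \eqref{eq:diss} and $\Phi'\le15M$, the measure $f_T^2\mu$ has energy at most $\cE=CM^2/(\tau T)$. It agrees with $p_T\,d\theta$ outside a set of $p_T$-mass at most $\delta$. Under the strengthened condition on $T$, this $\cE$ satisfies \eqref{eq:small}. So \eqref{eq:nurank} and \eqref{eq:nuloss} apply to $f_T^2\mu$ under their respective width conditions. Finally, in the coupling given by \eqref{eq:tv}, we have $T<\zeta$ and $\theta^K=\Theta_T$ with probability at least $1-3\delta$. \qed

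\paragraph{Proof of Proposition~\ref{prop}:}
Each coordinate of the accumulated noise $\eta\sum_{l<i}\epsilon^l$ is a Gaussian random walk with final variance $2\tau T$. By the maximal inequality, its absolute value exceeds $1/(8d)$ at some $i\le K$ with probability at most $2\exp(-1/(256d^2\tau T))\le\delta/N$. For $\tau=0$ this probability is zero. So with probability at least $1-\delta$, the accumulated noise in every layer has norm at most $\frac18$ throughout.

While all layers have norm at most $\frac12$, we have $\|\nabla_{W_j}\cL\|\le2^{2-H}\Gamma^2$. The gradient steps then move each layer by at most $2^{2-H}\Gamma^2T\le\frac18$ in total. By induction on $i$, all layers have norm at most $\frac14+\frac18+\frac18=\frac12$ up to step $K$. Hence $\|\fR^i\|\le2^{-H}$. \qed

\end{document}
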